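# A Golden Ratio Lower Bound for Deterministic Dynamic Multi-Period Routing in General Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Dynamic Multi-Period Routing Problem* (DMPRP), each customer must be visited in its release period or the next one, and each period costs the length of a shortest tour. Hiller, Krumke, Saliba and Tuchscherer showed that one coin toss gives a competitive ratio of $3/2$ for two periods in the plane. They proposed *splitting* algorithms, which postpone only some of the new customers, as the way to better bounds. Their coin toss extends to every horizon and metric space.

We show that splitting cannot replace it. We construct a metric space in which, for an unbounded number of periods, no deterministic algorithm has a competitive ratio below the golden ratio $\varphi\approx1.618$. Our instances have *monotone savings*: the gain from merging two tours for customers of consecutive periods never decreases when customers are added. For such instances we give a $\varphi$-competitive splitting algorithm, so the bound is tight on this class. With another parameter, the algorithm is $1.683$-competitive on all instances in all metric spaces. Running time is not restricted.

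## 1 Introduction

A carrier that promises delivery within two days must decide every morning which new orders to put on today's tour. An order served today might have been almost free tomorrow, and a postponed order may require a trip of its own. Angelelli et al. [1, 2] introduced the DMPRP as a model for this decision and studied it by competitive analysis.

Hiller et al. [8] drew attention to two resources of the decision maker. It can randomize, and it can *split* the new customers into a part served now and a part served later. On the real line they showed that randomization helps. In the plane they considered two periods, where their randomized ratio of $3/2$ equals the deterministic one. This leaves open whether a deterministic algorithm that splits well can achieve $3/2$ in general. We show that it cannot, and we determine the best deterministic ratio for general metric spaces to within $0.065$.

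**Related work** Serving every customer at once and postponing every customer are both 2-competitive [1]. The optimal deterministic ratio is $3/2$ on the line for an arbitrary number of periods [1, 2], and also in the plane for two periods [1]. To our knowledge, $3/2$ and $2$ are the best published deterministic bounds for general metric spaces.

Heinz et al. [7] study a framework in which requests are assigned to dates one at a time. Krumke and Zeck [10] extend the problem on the line to two classes of requests. If time windows may have arbitrary lengths, the optimal deterministic ratio is already 2 for joint replenishment [3].

Our construction uses three earlier ideas. The planar lower bounds in [1, 8] offer interchangeable groups of customers and reveal only later which group should have been served. Customers on parallel shortest paths appear in the online Steiner tree bound of Imase and Waxman [9]. Growing sequences that stop as soon as the algorithm deviates give golden ratio bounds in packet scheduling [4, 6]. The new ingredient is a customer attached both to a served and to a pending customer, which makes early service only partly free.

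| | known lb | new lb | new ub | known ub |
|---|---|---|---|---|
| all instances, $T=4$ | $3/2$ | $3-\sqrt2\approx1.586$ | $1.683$ | $2$ |
| all instances, $T$ unbounded | $3/2$ | $\varphi\approx1.618$ | $1.683$ | $2$ |
| monotone savings, $T$ unbounded | $3/2$ | $\varphi$ | $\varphi$ | $2$ |

Table 1: Deterministic competitive ratios in general metric spaces, with splitting allowed. The known bounds follow from [1].

**Our results** We prove a lower bound of $\varphi=(1+\sqrt5)/2$ for all deterministic algorithms when the horizon is unbounded. Four periods suffice to exceed $3/2$. Both bounds hold in a metric space built for the purpose, and we do not claim them for the Euclidean plane. We also give a family of splitting algorithms, DISCOUNT$_\beta$. It is $(1+\beta)$-competitive on instances with monotone savings if $\beta^2+\beta\ge1$, and on all instances if $\beta^3+\beta\ge1$. Table 1 summarizes the results.

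Section 2 contains the definitions. Section 3 proves the lower bounds, and Section 4 presents the algorithms.

## 2 Problem definition and preliminaries

Let $M$ be a metric space with metric $d$ and depot $o$. For a finite customer set $Z$, let $L(Z)$ be the length of a shortest closed tour through $o$ and $Z$. By the triangle inequality, $L$ is monotone and subadditive:
$$L(Y)\le L(Y\cup Z)\le L(Y)+L(Z),\qquad L(\emptyset)=0 .$$

An instance of DMPRP($M$) with $T\ge2$ periods is a sequence $\sigma=(N_0,N_1,\dots,N_T)$ of finite customer sets. In the notation of [8], $N_0=C_1$, $N_t=C_{t|t+1}$ for $0<t<T$, and $N_T=C_T$.

The set $N_0$ is known initially and must be served in period 1. For $t\ge1$, the set $N_t$ is revealed at the start of period $t$. A solution partitions it into a set $A_t$ served in period $t$ and a set $B_t$ postponed to period $t+1$, where $B_T=\emptyset$. With $A_0=\emptyset$ and $B_0=N_0$, its cost is
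$$\sum_{t=1}^T L(B_{t-1}\cup A_t).$$

### 2.1 Online algorithms and competitive analysis

An online algorithm chooses $A_t$ without knowing the later sets. Every subset of $N_t$ is allowed. The algorithm is *$\rho$-competitive* if $\mathrm{ALG}(\sigma)\le\rho\,\mathrm{OPT}(\sigma)$ for all $\sigma$, where $\mathrm{OPT}$ is the least cost of a solution. For randomized algorithms we use the expected cost against the oblivious adversary.

As in [1, 8], running time is not restricted. Our algorithms learn $T$ only in period $T$, while our lower bounds hold even if $T$ is announced. Throughout we write $\rho=1+\beta$.

### 2.2 Monotone savings

Following Clarke and Wright [5], we call
$$s(B,A)=L(B)+L(A)-L(B\cup A)$$
the *savings* from serving $B$ and $A$ together.

**Definition 2.1** An instance has *monotone savings* if $s(B,A)\le s(B',A')$ whenever $B\subseteq B'\subseteq N_{t-1}$ and $A\subseteq A'\subseteq N_t$ for some $t$.

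This holds whenever $L$ is submodular, since a customer added to $A$ then increases $L(A)$ at least as much as $L(B\cup A)$, and likewise for $B$. In particular, it holds for all instances on the line and on trees, where $L(Z)$ is twice the length of the union of the paths from $o$ to $Z$.

## 3 Lower bounds for deterministic algorithms

**Theorem 3.1** *There is a metric space $\mathcal M$ with the following properties.*

1. *For every $\rho<\varphi$ there is a $T$ such that no deterministic online algorithm is $\rho$-competitive for DMPRP($\mathcal M$) with $T$ periods.*
2. *For $\rho<3-\sqrt2$ one can take $T=4$.*

*Both statements hold even on instances with monotone savings, and even if an additive constant is allowed.*

### 3.1 The metric space

Besides the depot, $\mathcal M$ consists of *nodes* arranged in layers $V_0,V_1,\dots$. A node $v\in V_t$ has a weight $w(v)>0$ and a finite set of *parents* in $V_{t-1}$, where $V_{-1}=\emptyset$. We require that
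$$\text{any one parent, and any two distinct parents, of $v$ have total weight at most } 2w(v). \tag{1}$$
The layers are defined inductively: $V_t$ contains infinitely many nodes for every choice of weight and parent set satisfying (1). A node without parents is an *orphan*.

Join each node $v$ to the depot and to each of its parents by an edge of length $w(v)/2$, and let $d$ be the shortest path distance. Every edge at $v$ has length at least $w(v)/4$, so $d$ is a metric.

An edge between a parent $u$ and its child is a *link*, and its *value* is $w(u)/2$. For a finite set $Z\subseteq V_{t-1}\cup V_t$, put
$$\operatorname{sav}(Z)=w(Z)-L(Z).$$

**Lemma 3.2** *The number $\operatorname{sav}(Z)$ is the largest total value of a set of links inside $Z$ that forms node-disjoint paths.*

*Proof.* Put $w(o)=0$. By (1), the function $w/2$ changes along any edge by at most the length of that edge. Hence $d(o,v)=w(v)/2$.

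Consider a simple path between distinct nodes $u,v\in Z$ that is not a single link. We claim that its length is at least $(w(u)+w(v))/2$. This is clear if it visits $o$. If it enters a node from one parent and leaves to another, then by (1) we can replace that node by $o$ without making the path longer.

Otherwise the layer index along the path first decreases and then increases. Both parts are nonempty, because the layers of $u$ and $v$ differ by at most one and the path is not a single link. The first and last edges then have lengths $w(u)/2$ and $w(v)/2$, which proves the claim.

Thus $d(u,v)=(w(u)+w(v))/2$, reduced by the value of the link between $u$ and $v$ if there is one. A tour $o,v_1,\dots,v_k,o$ through $Z$ therefore has length $w(Z)$ minus the values of the links between consecutive nodes. These links form disjoint paths. Conversely, any system of disjoint paths extends to a tour. □

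We use two properties of $\operatorname{sav}$.

- **(S1)** Removing a node $u$ from $Z$ lowers $\operatorname{sav}(Z)$ by an amount between $0$ and $w(u)$.
- **(S2)** The function $\operatorname{sav}$ is additive over disjoint sets with no links between them.

The first follows from monotonicity and subadditivity of $L$, since $L(\{u\})=w(u)$. The second follows from Lemma 3.2.

All our instances satisfy $N_t\subseteq V_t$. There are no links within a layer, so $s(B,A)=\operatorname{sav}(B\cup A)$ for $B\subseteq N_{t-1}$ and $A\subseteq N_t$. By (S1), these instances have monotone savings. The cost of a solution is the total weight of the customers minus the sum of $\operatorname{sav}$ over its tours.

### 3.2 The moves of the adversary

Fix $\beta\in(1/2,1)$. A *position of type $(a,b)$ and size $n$* consists of distinct nodes $x_1,\dots,x_n$ of weight $a$ and $y_1,\dots,y_n$ of weight $b$ in one layer $V_t$. A zero weight means that the corresponding nodes are absent. The online player has served the $x_i$ and postponed the $y_i$. The adversary's own solution has postponed all of them.

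A game starts from this position in period $t+1$. For at most $k$ periods, the adversary releases a finite set of nodes from the current layer, and the player decides which of them to postpone. Every parent of a released node must belong to the position or have been released in this game. At the end the adversary fixes its own solution.

Let $W$ be the total weight released, not counting the position. Let $S_{\rm on}$ and $S_{\rm off}$ be the sums of $\operatorname{sav}$ over the tours of the player and of the adversary after period $t$. The adversary's *gain* is
$$(W-S_{\rm on})-\rho\,(W-S_{\rm off}).$$

Let $G_k(a,b)$ be the supremum of all $\gamma$ for which the adversary can guarantee a gain of $\gamma n-O(1)$ from every position of type $(a,b)$ and size $n$. The hidden constant must not depend on $n$. The value $G_k(a,b)$ is nonnegative and nondecreasing in $k$, and scaling gives $G_k(\lambda a,\lambda b)=\lambda G_k(a,b)$ for $\lambda>0$. We allow the value $\infty$, with $0\cdot\infty=0$.

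Games from disjoint positions in one layer can be played in parallel on disjoint nodes. By (S2), their gains add. By (S1), a strategy can also be used when the player's status differs from the prescribed one. A node $y_i$ that was already served does not lower the gain, and a node $x_i$ that was not served lowers it by at most $a$.

**Lemma 3.3** *Let $k\ge1$.*

1. *$G_1(1,0)\ge1$.*
2. *For $z\ge0$,*
$$G_{k+1}(0,1)\ge G_k(1,z)-\beta(1+z).$$
3. *For $0<a\le b$, $q=a+b$ and $0\le\theta\le1$,*
$$G_{k+1}(a,b)\ge q(1-\beta-\beta\theta)+\min\Big\{q\big(1-\theta+\theta G_k(1,1)\big)-b,\ \ q(1+\theta)G_k(0,1)\Big\}.$$

*Proof.* For part 1, release for each $x_i$ two nodes of weight $1/2$ whose only parent is $x_i$. The adversary serves them at once and saves $n$. The player has already served the $x_i$ and saves nothing. Since $W=n$, the gain is $n$.

Parts 2 and 3 begin with the same move. Let $0\le a\le b$, $b>0$ and $u=(a+b)/2$. For each $i$, release four *children* of weight $u$ whose parents are $y_i$ and all of $x_1,\dots,x_n$. Condition (1) holds because $2a\le a+b=2u$. At the same time, release some orphans as specified below.

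Suppose that the player serves $j_i$ children of $y_i$ at once, and put
$$m=\sum_{i=1}^n\min\{j_i,2\}\in[0,2n].$$
Its tour contains no $x_i$, so by Lemma 3.2 it saves at most $bm/2$.

The adversary postpones all orphans and two children of each $y_i$, preferring children that the player has served. It thus postpones $2n$ children, of which the player has served exactly $m$. Call the other two children $c_i$ and $c_i'$. The adversary serves these along the path
$$c_1,y_1,c_1',x_1,\ c_2,y_2,c_2',x_2,\ \dots,\ c_n,y_n,c_n',x_n,$$
which falls into $n$ paths if $a=0$. It saves at least $2nu-a/2$. If the orphans have total weight $W'$, this period contributes at least
$$2nu(1-\beta)-\frac{bm}2-\beta W'-O(1) \tag{2}$$
to the gain. In the estimates below, each value of $G_k$ stands for an arbitrary real number smaller than it, and we take suprema at the end.

*Part 2.* Here $a=0$, $b=1$ and $u=1/2$. Release $2n$ orphans of weight $z/2$, or none if $z=0$. Treat the $2n$ postponed children and the orphans as a position of type $(1/2,z/2)$ and size $2n$. The $2n-m$ children that the player has not served lower the gain by at most $1/2$ each. The total gain is at least
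$$n(1-\beta)-\frac m2-\beta zn+nG_k(1,z)-\frac{2n-m}2-O(1).$$
This equals $n\big(G_k(1,z)-\beta(1+z)\big)-O(1)$.

*Part 3.* Release $\lfloor2\theta n\rfloor$ orphans of weight $u$. After the player's decision, divide the nodes postponed by the adversary into three positions:

- $\lfloor\theta m\rfloor$ served children and equally many orphans, of type $(u,u)$;
- the remaining served children, of type $(u,0)$;
- the unserved children and the remaining orphans, of type $(0,u)$.

Up to $O(1)$, their sizes are $\theta m$, $(1-\theta)m$ and $(1+\theta)(2n-m)$. Play the three games in parallel. By (2) and part 1, the gain is at least
$$2nu(1-\beta-\beta\theta)+m\Big(u\big(1-\theta+\theta G_k(1,1)\big)-\frac b2\Big)+(2n-m)\,u(1+\theta)G_k(0,1)-O(1).$$
The main term is linear in $m$, so it is smallest at $m=2n$ or $m=0$. Since $2u=q$, these give the two terms in the claim. □

### 3.3 Proof of Theorem 3.1

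It suffices to find $T\ge2$ with $G_T(0,1)>\beta$. Indeed, let $N_0$ consist of $n$ nodes of weight 1 in $V_0$, and play the game from this position of type $(0,1)$. If the adversary's solution postpones part of $N_T$, merge its last two tours, which does not increase its cost. The nodes of $N_0$ add weight $n$ on both sides. Hence, for some $\gamma>\beta$,
$$\mathrm{ALG}(\sigma)-\rho\,\mathrm{OPT}(\sigma)\ge(\gamma-\beta)n-O(1),$$
which tends to infinity with $n$.

*Statement 1.* We may assume $1/2<\beta<\varphi-1$. Then $\beta^2+\beta<1$ and $\beta<5/8$. Put
$$\varepsilon=2\beta-1,\qquad\delta=2-3\beta,$$
so that $\varepsilon+\delta=1-\beta$ and $\delta>\varepsilon/2>0$.

The inequalities of Lemma 3.3 pass to the limit $G=\sup_kG_k$. Define
$$f=G(0,1),\qquad g=G(1,1)-2\beta,$$
and suppose for a contradiction that $f\le\beta$. Parts 1 and 2 of the lemma give $f\ge1-\beta$ and $f\ge g$. For $q\ge2$, part 2 and part 3 with $\theta=0$ give
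$$f\ \ge\ G(1,q-1)-\beta q\ \ge\ \min\{1,qf\}-\varepsilon q. \tag{3}$$

**Case 1:** $f\le1/2$

Taking $q=1/f$ in (3) yields $\varepsilon\ge f(1-f)$. Since $1-\beta\le f\le1/2$, it follows that $2\beta-1\ge\beta(1-\beta)$. This contradicts $\beta^2+\beta<1$.

**Case 2:** $f>1/2$

Taking $q=2$ in (3) yields $g\ge1-2\varepsilon=1-\beta+\delta$. Also $g\le f\le\beta=1-\beta+\varepsilon$. We can therefore write
$$g=1-\beta+\tau\varepsilon\quad\text{with}\quad1/2<\tau\le1 .$$
Part 3 with $a=b=1$, together with $f\ge g$, gives
$$g\ge\min\big\{1-\beta+\delta+2\theta\tau\varepsilon,\ \ 2(1-\beta)-2(1+\theta)(1-\tau)\varepsilon\big\}.$$
For $\theta=\tau-1/2$, both terms equal $g+\delta-2\tau(1-\tau)\varepsilon$. This is at least $g+\delta-\varepsilon/2>g$, a contradiction.

Hence $f>\beta$, and so $G_T(0,1)>\beta$ for all large $T$.

*Statement 2.* Let $1/2<\beta<2-\sqrt2$ and $q=1/(1-\beta)>2$. Parts 1 and 2 give $G_2(0,1)\ge1-\beta$. Part 3 with $\theta=0$ then gives $G_3(1,q-1)\ge2$. By part 2,
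$$G_4(0,1)\ge2-\frac\beta{1-\beta}.$$
This exceeds $\beta$ because $\beta^2-4\beta+2>0$. □

## 4 Algorithms

### 4.1 A deterministic splitting algorithm

The algorithm SMART$_q$ of [1] compares the tour through the urgent customers with the tour through all pending customers. We instead compare all splits, counting the postponed tour at a discount. One period later we decide whether to merge the postponed customers with the new ones.

Let $1/2<\beta<1$ and $\omega=(1-\beta)/\beta$. We will use the identities
$$1+\omega=\frac1\beta,\qquad\beta+\omega=1+\omega(1-\beta).$$

> **Algorithm DISCOUNT$_\beta$**
>
> The algorithm works in phases. A phase begins in a period $i+1$ in which all of $N_i$ is still pending. The first phase has $i=0$.
>
> *Period $i+1$.* Choose $S\subseteq N_{i+1}$ minimizing $L(N_i\cup S)+\beta L(N_{i+1}\setminus S)$, and serve $N_i\cup S$. Put
> $$R=N_{i+1}\setminus S,\qquad E=L(N_i\cup S)-L(N_i),\qquad D=E+\beta L(R).$$
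>
> *Period $i+2$.* If
> $$E+L(R\cup N_{i+2})\le(1-\omega)L(N_{i+1})+\frac\omega\beta D+\beta L(N_{i+2}),$$
> serve $R\cup N_{i+2}$ and stay idle in period $i+3$, which ends a *long* phase. Otherwise serve only $R$, which ends a *short* phase.
>
> In period $T$, serve all remaining customers.

**Theorem 4.1** *In every metric space and for every number of periods, DISCOUNT$_\beta$ is $(1+\beta)$-competitive*

1. *on instances with monotone savings, if $\beta^2+\beta\ge1$;*
2. *on all instances, if $\beta^3+\beta\ge1$.*

*The smallest admissible parameters give the ratios $\varphi$ and $1.6823\ldots$, respectively.*

*Proof.* Put $N_t=\emptyset$ for $t>T$ and let the algorithm run without its rule for period $T$. That rule merely merges two tours, so dropping it cannot lower the cost.

In both statements $\omega\le\beta$, and hence $\omega+\omega^2=\omega/\beta\le1$. In statement 2 we also have $\omega\le\beta^2$, and $\omega\le1/2$ because $\beta>2/3$.

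Fix an optimal solution $(A_t,B_t)$ and write
$$h_t=L(N_t),\quad a_t=L(A_t),\quad b_t=L(B_t),\quad\xi_t=a_t+b_t-h_t.$$
For $t\ge1$, let
$$\ell_t=L(B_{t-1}\cup A_t),\quad e_t=\ell_t-b_{t-1},\quad m_t=s(B_{t-1},A_t).$$
All these quantities are nonnegative, and
$$a_t=e_t+m_t,\qquad e_t+m_t+b_t=h_t+\xi_t,\qquad m_t\le b_{t-1}. \tag{4}$$
Define the potential
$$\Phi_t=h_t+\beta\xi_t-(\beta+\omega)b_t=(\beta+\omega)a_t-\omega(1-\beta)h_t-\omega\xi_t. \tag{5}$$
Since $h_t\ge a_t$, the second form gives $\Phi_t\le a_t$. In particular $\Phi_0\le0$. Moreover $\Phi_t=0$ for $t>T$.

We give a phase consisting of periods $i+1,\dots,j$ the *budget*
$$\Phi_i+\rho(\ell_{i+1}+\dots+\ell_j)-\Phi_j.$$
The budgets sum to at most $\rho\,\mathrm{OPT}$, so it suffices to show that each phase stays within its budget. Fix a phase and shift the indices so that $i=0$. From now on, index 0 refers to this phase. Put
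$$s=s(N_1,N_2),\qquad H=h_0+(1-\omega)h_1+\frac\omega\beta D.$$

**Step 1: Comparison with the optimal solution.** Let $\chi=0$ in statement 1 and $\chi=1$ in statement 2. We claim that
$$D\le\chi\xi_0+e_1+\beta b_1,\qquad m_2\le s+\chi(\xi_1+\xi_2). \tag{6}$$

For the first inequality, compare $S$ with $A_1$. Subadditivity gives $L(N_0\cup A_1)\le a_0+\ell_1=h_0+\xi_0+e_1$. Monotone savings give $L(N_0\cup A_1)\le h_0+a_1-m_1=h_0+e_1$.

The second inequality is immediate under monotone savings. In general it follows from
$$L(N_1\cup N_2)\le a_1+\ell_2+b_2=h_1+h_2+\xi_1+\xi_2-m_2.$$

**Step 2: Lower bounds on the budget.** Let $X=\Phi_0+\rho(\ell_1+b_1)$. By (4), $b_0\ge m_1=h_1+\xi_1-e_1-b_1$. Hence
$$\begin{aligned}
X&=h_0+\beta\xi_0+(1-\omega)b_0+\rho(e_1+b_1)\\
&\ge h_0+\beta\xi_0+(1-\omega)(h_1+\xi_1)+(\beta+\omega)(e_1+b_1)\\
&\ge H+(1-\omega)\xi_1+\beta b_1\\
&\ge H+(1-\omega)\xi_1+\beta m_2.
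\end{aligned}$$
The third line uses (6), $\chi\omega/\beta\le\beta$ and $\omega/\beta\le1\le\beta+\omega$.

A short phase has budget $X+\rho e_2-\Phi_2$. By (4), (5) and $\rho\ge\beta+\omega$,
$$\begin{aligned}
X+\rho e_2-\Phi_2&\ge H+(1-\omega)\xi_1+\omega\xi_2-\omega m_2+\omega(1-\beta)h_2\\
&\ge H+\omega(1-\beta)h_2-\omega s.
\end{aligned} \tag{7}$$
The last step uses (6) and $\chi\omega\le1-\omega$.

A long phase has budget $X+\rho e_2+\rho\ell_3-\Phi_3$. Since $\Phi_3\le a_3\le\ell_3$ and $\ell_3\ge b_2$, this is at least
$$X+\beta(e_2+b_2)\ge H+\beta(m_2+e_2+b_2)\ge H+\beta h_2. \tag{8}$$

**Step 3: The chosen phase is affordable.** A short phase would cost $P=h_0+E+L(R)$. A long phase would cost
$$Q=h_0+E+L(R\cup N_2)\le h_0+E+h_1+h_2-s.$$
The algorithm chooses the long phase exactly when $Q\le H+\beta h_2$. In that case (8) finishes the proof.

Suppose now that $Q>H+\beta h_2$. The candidate $S=\emptyset$ shows that $D\le\beta h_1$. Using $(1+\omega)E+L(R)=D/\beta$, we get
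$$\begin{aligned}
P+\omega Q&\le(1+\omega)h_0+\frac D\beta+\omega(h_1+h_2-s)\\
&=(1+\omega)H+\omega(h_2-s)-(1-\omega-\omega^2)\Big(h_1-\frac D\beta\Big)\\
&\le(1+\omega)H+\omega(h_2-s).
\end{aligned}$$
It follows that $P<H+\omega(1-\beta)h_2-\omega s$. By (7), the short phase stays within its budget. □

Theorems 3.1 and 4.1 combine as follows.

**Corollary 4.2** *Over all metric spaces and all horizons, the optimal deterministic competitive ratio is exactly $\varphi$ on instances with monotone savings. On arbitrary instances it lies between $\varphi$ and $1.683$.*

**Remark** The proof of Theorem 4.1 uses the metric only through the monotonicity and subadditivity of $L$. It therefore applies to any period cost with these properties and $L(\emptyset)=0$.

### 4.2 Comparison with randomized algorithms

The coin toss of [8, Theorem 4.5] extends to any horizon by the standard averaging over odd and even periods. We record the argument only for comparison.

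For $p\in\{0,1\}$, let $\mathrm{ALG}_p$ serve all pending customers in periods $t\equiv p\pmod2$, and only the urgent ones otherwise. Let $\ell_1,\dots,\ell_T$ be the tour lengths of an optimal solution, with $\ell_0=\ell_{T+1}=0$.

In a period $t\equiv p$, the algorithm pays at most $L(N_{t-1}\cup N_t)\le\ell_{t-1}+\ell_t+\ell_{t+1}$. In the other periods it is idle, except that it may pay up to $\ell_1$ for $N_0$ and up to $\ell_T$ for $N_T$. Summing gives $\mathrm{ALG}_0+\mathrm{ALG}_1\le3\,\mathrm{OPT}$, so a uniformly random $p$ is $3/2$-competitive.

By Theorem 3.1, one random bit therefore beats every deterministic splitting algorithm in $\mathcal M$, already for four periods.

## 5 Conclusion

In general metric spaces, the ratio $3/2$ of the coin toss cannot be achieved deterministically, however the customer sets are split. For an unbounded horizon, the best deterministic ratio is $\varphi$ under monotone savings and at most $1.683$ in general.

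Any better lower bound must use instances whose savings are not monotone. It remains open whether a bound above $3/2$ holds in the Euclidean plane. Our construction relies on many parallel shortest paths and does not embed there isometrically. Trees are another open case, where the optimal deterministic ratio lies between $3/2$ and $\varphi$.
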